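# Fused Gromov-Wasserstein distance beyond the triangle inequality: crossing inequalities and distortion bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fused Gromov-Wasserstein (FGW) distance compares objects that carry both features and a structure. Vayer, Chapel, Flamary, Tavenard and Courty proved that it satisfies a triangle inequality, relaxed when its inner exponent exceeds one. We prove much stronger inequalities for large families of objects. For the quadratic distance with Euclidean features, we construct graphs with $n$ vertices on which, for every choice of objects, the bound given by the triangle inequality is too large by a factor of order at least $(\log n)^{3/4}/\log\log n$. Markov type gives $(\log n)^{1/2}$. The same conclusion holds in every Alexandrov space of nonnegative curvature. For Wasserstein spaces, our results answer a question of Andoni, Naor and Neiman in the negative for every $p\in(1,2]$.

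*Keywords:* Optimal transport. Structured objects. Metric inequalities. Bi-Lipschitz distortion.

## 1 Introduction

A labelled graph, a mesh or a time series can be described by the *features* of its elements and by the *structure* that relates them. Vayer et al. [19] encode such an object as a probability measure, and compare two objects with one coupling that accounts for both kinds of information. Their main theorem establishes the metric properties of the resulting FGW distance. An optimal coupling exists, the distance vanishes exactly on equivalent objects, and the triangle inequality holds up to a factor $2^{q-1}$.

The last statement has since been refined. Bauer, Mémoli, Needham and Nishino [3] removed the factor by taking a $q$-th root. They later determined the curvature bounds of such spaces [4], extending work of Sturm [18]. In particular, the quadratic FGW space is nonnegatively curved when the feature space is.

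To measure how far these properties go beyond the triangle inequality, one can ask for the distortion needed to represent an arbitrary $n$-point metric. For the $p$-Wasserstein space over $\mathbb R^3$ with $1<p\le2$, Andoni, Naor and Neiman [1, Theorem 2] proved a lower bound of order $(\log n)^{1-1/p}$. They asked whether this order always suffices [1, Question 14], and observed that a negative answer would require a new bi-Lipschitz invariant.

This paper provides such an invariant for FGW, which contains the Wasserstein distance as a special case. We use it to raise the exponent from $1-1/p$ to $1-1/(2p)$, up to a factor $\log\log n$. We first recall the setting, then state the results and illustrate them. All proofs are gathered in Section 5.

**Notations.** Fix $\alpha\in[0,1]$ and $p,q\ge1$ with $r=pq>1$. Put $r_-=\min(r,2)$ and $r_+=\max(r,2)$. The positive constants $c,C$ depend only on $r$ and may change from line to line. For a random variable $U$ in a normed space, $\|U\|_r=(\mathbb E\|U\|^r)^{1/r}$. We write $[K]=\{1,\dots,K\}$. The *weight* of a vector over $\mathbb F_2$ is its number of nonzero coordinates.

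**Assumption.** Except in Theorem 3.4, the feature space $(\Omega,d)$ is isometric to a closed subset of $L^r[0,1]$. This includes all separable Hilbert spaces. It also includes a single point, which gives the Gromov-Wasserstein distance.

## 2 Structured objects and Fused Gromov-Wasserstein distance

### 2.1 Comparing structured objects

**Definition 2.1 (Structured objects).** A structured object is a compact metric space $(X,d_X)$ with a compactly supported probability measure $\mu$ on $X\times\Omega$. We denote it by $\mu$, and write $H(\Omega)$ for the class of these objects. We do not require full support, so all the objects of [19] are included.

**Definition 2.2 (FGW distance [19]).** For a coupling $\pi$ of $\mu$ on $X\times\Omega$ and $\nu$ on $Y\times\Omega$, let
$$E(\pi)=\iint\big((1-\alpha)d(a,b)^q+\alpha|d_X(\xi,\xi')-d_Y(\eta,\eta')|^q\big)^p\,d\pi(\xi,a,\eta,b)\,d\pi(\xi',a',\eta',b').$$
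Then $d_{FGW}=(\min_\pi E(\pi))^{1/p}$, the minimum being attained by compactness. We work with
$$D=d_{FGW}^{1/q}=\big(\min_\pi E(\pi)\big)^{1/r}.$$

By the gluing lemma and Minkowski's inequality, $D$ satisfies the triangle inequality [3].

### 2.2 Measuring the slack in the triangle inequality

**Definition 2.3 (Gain).** Let $(M,D)$ be a pseudometric space, and let $\mathcal G$ be a finite connected graph with path metric $\rho$. A map $f$ from the vertices to $M$ is *short* if $D(f(u),f(v))\le1$ on every edge. We set
$$g_M(n)=\sup_{\mathcal G}\ \inf_{f\text{ short}}\ \max_{u\ne v}\frac{\rho(u,v)}{D(f(u),f(v))},$$
where $\mathcal G$ ranges over connected graphs with between $2$ and $n$ vertices.

The triangle inequality gives $D(f(u),f(v))\le\rho(u,v)$, that is, $g_M(n)\ge1$. A larger gain means that on some graph this bound can be improved for every short map. The infimum above is also the least bi-Lipschitz distortion of $\mathcal G$ in $M$.

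### 2.3 Background on metric inequalities

**Markov type.** Ball's Markov type [2] bounds the displacement of a *reversible* Markov chain. For Wasserstein spaces it is obtained by lifting the chain along optimal couplings [1, 20]. The same argument applies to FGW and gives
$$g_{H(\Omega)}(n)\ge c(\log n)^{1-1/r_-}.\tag{1}$$
To our knowledge, this is the best bound available from earlier work.

**Curvature.** A space satisfies the *Lang-Schroeder-Sturm inequality* if
$$\mathbb E\,D(U,U')^2\le2\,\mathbb E\,D(o,U)^2\tag{LSS}$$
for every point $o$ and all independent, identically distributed, finitely supported $U,U'$. Every Alexandrov space of nonnegative curvature satisfies it ([12]; see [1, (6)]). Ohta [16] proved that these spaces have Markov type 2, which gives a gain of order at least $\sqrt{\log n}$.

**Metric cotype.** The metric cotype of Mendel and Naor [14] compares long axial displacements in a grid with short diagonal ones. See [1, 9] for its study in Alexandrov spaces. Theorem 3.3 below belongs to this family. Our application needs both the size of the grid and the number of diagonal directions to be polynomial in the dimension.

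## 3 Mathematical properties of FGW

### 3.1 Gain over the triangle inequality

**Theorem 3.1 (Metric properties of large families).** *For every $n\ge16$,*
$$g_{H(\Omega)}(n)\ge c\,\frac{(\log n)^{\beta}}{\log\log n},\qquad
\beta=\begin{cases}1-\dfrac1{2r},&1<r\le2,\\[2mm]\dfrac14+\dfrac1r,&r\ge2.\end{cases}$$
*More precisely, there is a connected graph with at most $n$ vertices, depending only on $n$ and $r$, with the following property. Whenever structured objects $\mu_u$ satisfy $D(\mu_u,\mu_v)\le1$ on its edges, there are vertices $u\neq v$ with*
$$D(\mu_u,\mu_v)\le C\,\frac{\log\log n}{(\log n)^\beta}\,\rho(u,v).$$

The proof is in Section 5.3. The exponent $\beta$ is strictly larger than the one in (1) for all $1<r<4$. For $r\ge4$ the theorem does not improve on (1).

### 3.2 Crossing inequality

The main ingredient concerns families of objects indexed by a box.

**Definition 3.2 (Box graphs).** Let $h$ be the least even integer with $h\ge r/(r-1)$. For $K=2^\kappa\ge2$, identify $[K]$ with the field $\mathbb F_K$, and let $\mathrm{Tr}:\mathbb F_K\to\mathbb F_2$ be the trace. Put
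$$W=\Big\{\big((-1)^{\mathrm{Tr}P(i)}\big)_{i\in\mathbb F_K}:P\text{ a polynomial over }\mathbb F_K,\ \deg P<h\Big\}.$$
The *box graph* on $Q=\prod_{i\in[K]}\{0,\dots,L_i\}$ joins two points whose difference lies in $W\cup\{\pm e_1,\dots,\pm e_K\}$. For $x\in Q$, let $x^{i,0}$ and $x^{i,1}$ be obtained by setting $x_i$ equal to $0$ and to $L_i$ respectively.

The set $W$ is a standard small sample space. It satisfies $W=-W$ and $|W|\le K^h$. By polynomial interpolation, the coordinates of a uniform element of $W$ are $h$-wise independent uniform signs. The linear polynomials give the characters of $\mathbb F_K$. Hence, after a choice of basis, $W$ contains the rows of $H_2^{\otimes\kappa}$, where $H_2=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$.

**Theorem 3.3 (Crossing inequality).** *There is an integer $\gamma=\gamma(r)$ with the following property. If all $L_i\ge K^\gamma$, then every short map $f:Q\to H(\Omega)$ satisfies*
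$$\left\|\frac{D(f(x^{i,0}),f(x^{i,1}))}{L_i}\right\|_r\le CK^{-1/r_+},\tag{2}$$
*where $i\in[K]$ and $x\in Q$ are independent and uniform.*

The triangle inequality only bounds the left side by $1$. The proof is in Section 5.2.

### 3.3 Nonnegatively curved spaces

**Theorem 3.4 (Extension to nonnegative curvature).** *With $r=2$, Theorems 3.1 and 3.3 hold with universal constants when $H(\Omega)$ is replaced by any pseudometric space $M$ satisfying (LSS). In particular,*
$$g_M(n)\ge c\,(\log n)^{3/4}/\log\log n.$$
*This applies to every Alexandrov space of nonnegative curvature. It also applies to $H(\Omega)$ with $p=1$ and $q=2$, for every Polish feature space $\Omega$ satisfying (LSS).*

The proof is in Section 5.4.

## 4 Examples and applications

**Wasserstein spaces.** Take $q=1$, $\alpha=0$ and $\Omega=\mathbb R^3$. On objects with a one-point structure space, $D$ is the $p$-Wasserstein distance. Compactly supported measures are dense in $\mathcal P_p(\mathbb R^3)$. Theorem 3.1 therefore gives, for $1<p\le2$, metric spaces with $n$ points whose distortion in $\mathcal P_p(\mathbb R^3)$ is at least
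$$c\,(\log n)^{1-1/(2p)}/\log\log n.$$
This answers [1, Question 14] negatively throughout its range. A positive answer would have settled the metric cotype dichotomy problem by letting $p\to1$. Our exponent stays above $1/2$, which rules out that approach.

**Labelled graphs.** Take $p=1$ and $q=2$, with Euclidean or spherical node features. Iterating the triangle inequality for $D$ gives $d_{FGW}(\mu_u,\mu_v)\le\rho(u,v)^2$ for a short family. On the graphs of Theorem 3.1, some pair always satisfies
$$d_{FGW}(\mu_u,\mu_v)\le C\,\frac{(\log\log n)^2}{(\log n)^{3/2}}\,\rho(u,v)^2.$$
This holds whatever the number of nodes in the objects, the dimension of the features and the value of $\alpha$.

**Limits of the bounds.** Let $\alpha<1$.

- The order in (2) is optimal. Take $\Omega=\ell_{r_+}$, and let $f(x)$ be the one-point object with feature $(1-\alpha)^{-1/q}K^{-1/r_+}x$. This map is short, and every ratio in (2) equals $K^{-1/r_+}$.
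- The assumption $r>1$ is needed. The $1$-Wasserstein space over $\ell_1$ contains all finite metrics with bounded distortion [6].
- For $\Omega=\ell_2$, Bourgain's theorem [5] gives $g_{H(\Omega)}(n)=O(\log n)$.

## 5 Proofs of the mathematical properties

### 5.1 Three lemmas

**Lemma 5.1.** *Let $\mathbb B$ be a space $L^r(\lambda)$, with $\lambda$ a finite measure.*

*(a) If $d_1,\dots,d_T$ are $\mathbb B$-valued martingale differences with $\|d_t\|_r\le\sigma$, then $\|\sum_td_t\|_r\le CT^{1/r_-}\sigma$.*

*(b) If $v:W\to\mathbb B$ and $w$ is uniform in $W$, then*
$$\frac1K\sum_i\|\mathbb E\,w_iv(w)\|^r\le CK^{-r/r_+}\,\mathbb E\|v(w)\|^r.$$

*Proof.* For scalar differences, Burkholder's inequality [7] gives
$$\mathbb E\Big|\sum_t d_t\Big|^r\le C\,\mathbb E\Big(\sum_t d_t^2\Big)^{r/2}\le CT^{r/r_--1}\sum_t\mathbb E|d_t|^r.$$
Integrating against $\lambda$ proves (a).

For (b) it again suffices to treat scalar $v$. Put $\hat v_i=\mathbb E\,w_iv(w)$. For a Euclidean unit vector $\theta$, the $h$-th moment of $\langle\theta,w\rangle$ is the same as for independent signs. Hence $\|\langle\theta,w\rangle\|_h\le\sqrt h$ by Khintchine's inequality. Since $h\ge r/(r-1)$, Hölder's inequality gives $(\sum_i\hat v_i^2)^{1/2}\le\sqrt h\,\|v\|_r$. Finally, $\sum_i|\hat v_i|^r\le K^{1-r/r_+}(\sum_i\hat v_i^2)^{r/2}$. ∎

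The next lemma combines the lifting of [1, 20] with the forward-backward decomposition of Lyons and Zheng [13], as used for Markov type by Naor, Peres, Schramm and Sheffield [15]. We apply it to chains that need not be reversible, and keep the resulting drift term.

Let $\Gamma$ be a finite abelian group, and let $f(x)=(X_x,d_x,\mu_x)$ be a structured object for each $x\in\Gamma$. Fix a symmetric set of pairs in $\Gamma\times\Gamma$, called *kept*. Choose optimal couplings $\pi_{xy}$, with $\pi_{yx}$ the transpose of $\pi_{xy}$ and $\pi_{xx}$ diagonal.

A *state* is a pair $Z=(x,\omega)$ with $\omega=((\xi,a),(\xi',a'))\in(X_x\times\Omega)^2$. Its *stationary law* has $x$ uniform and $\omega\sim\mu_x\otimes\mu_x$. A *step by* $g\in\Gamma$ replaces $x$ by $x+g$, and moves the two components of $\omega$ independently according to the disintegration of $\pi_{x,x+g}$. Put
$$z(Z)=\big((1-\alpha)^{1/q}a,\ \alpha^{1/q}d_x(\xi,\xi')\big)\in L^r[0,1]\oplus_r\mathbb R.$$
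Let $v_g(Z)$ be the expected increment of $z$ in a step by $g$ from $Z$ if $(x,x+g)$ is kept, and $0$ otherwise.

For $u,v\geq0$ we have $u^p+v^p\le(u+v)^p\le2^{p-1}(u^p+v^p)$. So, if the $\omega$-components of two states are coupled by $\pi\otimes\pi$,
$$2^{1-p}E(\pi)\le\mathbb E\|z(Z)-z(Z')\|^r\le E(\pi).\tag{3}$$

**Lemma 5.2.** *Let $(x_t)$ be the random walk on $\Gamma$ with uniform starting point and step law $\nu$. Put*
$$\sigma=\|\mathbf 1_{(x_0,x_1)\text{ kept}}\,D(f(x_0),f(x_1))\|_r,\qquad m=\sum_g\nu(g)(v_g-v_{-g}).$$
*Then, with $\|m\|_r$ computed under the stationary law,*
$$\|\mathbf 1_{\text{all }T\text{ steps kept}}\,D(f(x_0),f(x_T))\|_r\le C\big(T^{1/r_-}\sigma+T\|m\|_r\big).$$

*Proof.* Lift the walk to the stationary Markov chain $Z_t$ of states. Since $\pi_{yx}$ is the transpose of $\pi_{xy}$, its time reversal is the lifted chain with step law $g\mapsto\nu(-g)$. Put
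$$\delta_t=\mathbf 1_{(x_{t-1},x_t)\text{ kept}}\big(z(Z_t)-z(Z_{t-1})\big),\qquad m^\pm=\sum_g\nu(g)v_{\pm g}.$$
Then
$$\mathbb E[\delta_t\mid Z_0,\dots,Z_{t-1}]=m^+(Z_{t-1}),\qquad\mathbb E[\delta_t\mid Z_t,\dots,Z_T]=-m^-(Z_t).$$
By (3) and Jensen's inequality, $\|\delta_t\|_r\le\sigma$ and $\|m^\pm\|_r\le\sigma$. With all sums over $1\le t\le T$, we have the identity
$$2\sum\delta_t=\sum\big(\delta_t-m^+(Z_{t-1})\big)+\sum\big(\delta_t+m^-(Z_t)\big)+\sum m(Z_t)+m^+(Z_0)-m^+(Z_T).$$
The first sum on the right consists of martingale differences, and so does the second in reversed time. Lemma 5.1(a) gives
$$\Big\|\sum\delta_t\Big\|_r\le CT^{1/r_-}\sigma+T\|m\|_r.$$

Now condition on a path $(x_0,\dots,x_T)$ whose steps are all kept. Then $\sum\delta_t=z(Z_T)-z(Z_0)$. The two components of $\omega$ evolve independently and with the same law. So the endpoints are coupled by $\pi\otimes\pi$ for some coupling $\pi$ of $\mu_{x_0}$ and $\mu_{x_T}$. Since $E(\pi)\ge D(f(x_0),f(x_T))^r$, the left inequality in (3) concludes the proof. ∎

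If every pair is kept and $\nu$ is symmetric, then $m=0$. We recover the Markov type inequality
$$\|D(f(x_0),f(x_T))\|_r\le CT^{1/r_-}\|D(f(x_0),f(x_1))\|_r.\tag{4}$$

For a box $Q$, write $Q_R=\{x:R\le x_j\le L_j-R\text{ for all }j\}$.

**Lemma 5.3.** *Let $f$ be a short map from a box graph to a pseudometric space. Let $1\le T\le R$ be integers, and suppose that all $L_j\ge2K^2R$. If, for independent uniform $i$ and $x$,*
$$\|\mathbf 1_{x\in Q_R}D(f(x),f(x+Te_i))\|_r\le A\,TK^{-1/r_+},$$
*then (2) holds with constant $2A+3$.*

*Proof.* We have $\mathbb P(x\notin Q_R)\le1/K$. Also $D(f(x),f(x+Te_i))\le T$ whenever both points lie in $Q$. Hence
$$\|\mathbf 1_{x+Te_i\in Q}D(f(x),f(x+Te_i))\|_r\le(A+1)TK^{-1/r_+}.$$
On a line in direction $i$, apply the triangle inequality through the points of one residue class modulo $T$, and average over the classes. This gives
$$D(f(x^{i,0}),f(x^{i,1}))\le2T+\frac1T\sum_{s=0}^{L_i-T}D\big(f(x^{i,0}+se_i),f(x^{i,0}+(s+T)e_i)\big).$$
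Divide by $L_i$ and apply Jensen's inequality on each line. The claim follows from $L_i+1\le2L_i$ and $2T/L_i\le K^{-2}$. ∎

### 5.2 Proof of Theorem 3.3: crossing inequality

Let $\gamma_0\ge3$ be the least integer with $\gamma_0(1-1/r_-)\ge3/2$. Put $\gamma=\gamma_0+4$ and $T=K^{\gamma_0}$. Then
$$K\sqrt T\le KT^{1/r_-}\le TK^{-1/r_+}.\tag{5}$$

Identify $Q$ with $\Gamma=\prod_j\mathbb Z/(L_j+1)\mathbb Z$. Keep the pairs whose difference, as an integer vector, lies in $W$. Thus a step by $w\in W$ is kept exactly when it does not wrap around. By shortness and (3), $\|v_w\|_r\le1$.

For each $i$, apply Lemma 5.2 with $\nu_i$ uniform on $\{w\in W:w_i=1\}$, using the same couplings for all $i$. We have $\sigma\le1$. Since $W=-W$, the drift is
$$m_i=2\,\mathbb E_{w\in W}[w_iv_w].$$
Applying Lemma 5.1(b) at each state and integrating gives
$$\frac1K\sum_i\|m_i\|_r^r\le CK^{-r/r_+}.$$
A walk that starts in $Q_T$ has all its $T$ steps kept. So, for uniform $i$,
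$$\|\mathbf 1_{x_0\in Q_T}D(f(x_0),f(x_T))\|_r\le C\big(T^{1/r_-}+TK^{-1/r_+}\big).$$

For such a starting point, the $i$-th coordinate of $x_T-x_0-Te_i$ is zero. By pairwise independence in $W$, every other coordinate is a sum of $T$ independent uniform signs. Join $x_T$ to $x_0+Te_i$ by unit steps inside $Q$. Khintchine's inequality gives
$$\|\mathbf 1_{x_0\in Q_T}D(f(x_T),f(x_0+Te_i))\|_r\le CK\sqrt T.$$
By (5), the hypothesis of Lemma 5.3 holds with $R=T$ and $A=C$. ∎

### 5.3 Proof of Theorem 3.1: metric properties of large families

We glue many boxes along their faces, so that the gains in (2) and (4) multiply. To keep the number of vertices small, we identify boxes according to a linear code, an idea taken from the quotient spaces of Khot and Naor [11]. To prevent the code from creating shortcuts, we make half the sides of the box thin. Thin neighbourhoods of a subspace play a related role in the extension lower bound of Johnson and Lindenstrauss [10]. The choice of coordinates by shattering follows a classical method of Elton [8].

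Throughout, $K=2^\kappa$ is large in terms of $r$.

**Step 1: choice of the long sides.** Put $\Lambda=\sqrt{2K\ln(4K^h)}$. By Hoeffding's inequality and a union bound, at least half of the vectors $\varepsilon\in\{\pm1\}^K$ satisfy $|\langle\varepsilon,w\rangle|\le\Lambda$ for all $w\in W$. Call these vectors *good*.

The Sauer-Shelah lemma [17] states that a family of more than $\sum_{j<k}\binom Kj$ sign vectors realizes every sign pattern on some set of $k$ coordinates. Since $\sum_{j<K/2}\binom Kj<2^{K-1}$, the good vectors realize every pattern on some $S\subset[K]$ with $|S|=K/2$.

Let $v$ be a sum of at most $\ell$ elements of $W\cup\{\pm e_j:j\in[K]\}$. Choose a good $\varepsilon$ that agrees with the signs of $v$ on $S$. Then $\langle\varepsilon,v\rangle\le\Lambda\ell$, and so
$$\sum_{i\in S}|v_i|\le\Lambda\ell+\sum_{i\notin S}|v_i|.\tag{6}$$

Set $L=4K^{\gamma+1}$. Let $Q$ have sides $L_i=L$ for $i\in S$, and $L_i=K^\gamma$ otherwise. Let $N$ be the power of two with
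$$K/(2\Lambda)<N\le K/\Lambda.$$
For large $K$ we have $N\ge4$ and $N\ge c\sqrt{K/\log K}$.

**Step 2: the code.** Split the coordinates of $\mathbb F_2^{S\times[K]}$ into the blocks $\{i\}\times[K]$, and denote the basis vectors by $e_{i,j}$. Let $\mathcal V$ be the subspace of vectors with even weight in each block. Let $\mathcal A\subset\mathcal V$ consist of the vectors of total weight at most $5K$ whose blocks all have weight at most $N+2$. Then $|\mathcal A|\le K^{10K}$.

Choose $i\in S$ and $k_1,k_1',\dots,k_N,k_N'\in[K]$ independently and uniformly, and put
$$\zeta=\sum_{t=1}^N(e_{i,k_t}+e_{i,k_t'}).$$
The $2N$ indices are distinct with probability at least $1-2N^2/K\ge1-1/\ln(4K^h)\ge3/4$. In that case $\zeta$ has a block of weight $2N>N+2$, so $\zeta\notin\mathcal A$.

Let $G:\mathcal V\to\mathbb F_2^{10K\kappa+2}$ be a uniformly random linear map. For a fixed $\zeta\notin\mathcal A$, a union bound gives $\mathbb P_G(G\zeta\in G\mathcal A)\le1/4$. By averaging, we can fix $G$ so that
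$$\mathbb P_\zeta(G\zeta\notin G\mathcal A)\ge1/2.\tag{7}$$
Let $\mathcal Y=G\mathcal V$.

**Step 3: the graph.** The vertices are the triples $(x,j,y)\in Q\times[K]^S\times\mathcal Y$. There are two kinds of edges.

- For each $(j,y)$, the *cell* $Q\times\{(j,y)\}$ carries the edges of the box graph.
- Let $i\in S$, and let $j,j'$ differ only in coordinate $i$. If $x_i=0$, join $(x,j,y)$ to $(x,j',y)$. If $x_i=L$, join $(x,j,y)$ to $(x,j',y+G(e_{i,j_i}+e_{i,j_i'}))$. These edges are the *$i$-switches*.

Write $j^{i,k}$ for $j$ with its $i$-th coordinate replaced by $k$. For $g=G(e_{i,k}+e_{i,k'})$, consider the round trip
$$\begin{aligned}(x^{i,0},j,y)&\to(x^{i,0},j^{i,k},y)\to(x^{i,1},j^{i,k},y)\to(x^{i,1},j^{i,k'},y+g)\\&\to(x^{i,0},j^{i,k'},y+g)\to(x^{i,0},j,y+g).\end{aligned}\tag{8}$$
It consists of two cell crossings and at most three switches. These elements $g$ generate $\mathcal Y$, so the graph is connected. Its number of vertices is at most
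$$(L+1)^KK^{K/2}\,2^{10K\kappa+2}\le\exp(C_1K\log K),\tag{9}$$
where $C_1$ depends only on $r$.

**Step 4: absence of shortcuts.** We claim that along any path of length at most $NL$, the total change of $y$ lies in $G\mathcal A$.

This change is $G\chi$, where $\chi\in\mathcal V$ is the sum of the vectors $e_{i,j_i}+e_{i,j_i'}$ over the $i$-switches made at $x_i=L$, for all $i\in S$. Fix $i$ and list the $i$-switches in time order. Divide the list into maximal runs made on the same face, and let $\tau_i$ be the number of changes of face. Only $i$-switches alter $j_i$, so the contribution of a run on the face $x_i=L$ telescopes to a vector of weight at most $2$. There are at most $(\tau_i+2)/2$ such runs. Hence block $i$ of $\chi$ has weight at most $\tau_i+2$.

Each change of face gives a time interval over which $x_i$ changes by $L$. For fixed $i$ these intervals do not overlap. An edge changes $x_i$ by at most $1$, so $\tau_i\le N$.

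To bound $\sum_i\tau_i$, cut the path into consecutive pieces of $L/4$ edges, discarding a shorter final piece. There are at most $4N$ pieces. Because the sides outside $S$ are thin, (6) shows that the displacement $v$ of $x$ over a piece satisfies
$$\sum_{i\in S}|v_i|\le\frac{\Lambda L}4+\frac K2K^\gamma\le\frac{\Lambda L}2.$$
Each of the intervals above is covered, apart from at most $L/2$ edges, by pieces that it contains entirely. The values $|v_i|$ over these pieces therefore add up to at least $L/2$. Consequently
$$\frac L2\sum_{i\in S}\tau_i\le4N\cdot\frac{\Lambda L}2,$$
that is, $\sum_i\tau_i\le4\Lambda N\le4K$. So $\chi$ has total weight at most $5K$, and $\chi\in\mathcal A$ as claimed.

**Step 5: contraction of short maps.** Let $f$ be a short map from the graph to $H(\Omega)$. Choose $i,k_t,k_t'$ as in Step 2 and, independently, a uniform vertex $(x,j,y_0)$. Put
$$y_t=y_{t-1}+G(e_{i,k_t}+e_{i,k_t'}),\qquad u_t=(x^{i,0},j,y_t).$$
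Since $y_N-y_0=G\zeta$, Step 4 and (7) give
$$\mathbb P\big(\rho(u_0,u_N)>NL\big)\ge1/2.\tag{10}$$

Join $u_0$ to $u_1$ by the round trip (8). Each of the two cells it crosses is uniformly distributed and independent of $(i,x)$. Apply (2) in every cell. Restricting $i$ to $S$ costs at most a factor $2^{1/r}$, so
$$\|D(f(u_0),f(u_1))\|_r\le3+CLK^{-1/r_+}\le CLK^{-1/r_+}.$$
Given $(i,x,j)$, the sequence $(y_t)$ is a symmetric random walk on $\mathcal Y$ with uniform starting point. Applying (4) conditionally gives
$$\|D(f(u_0),f(u_N))\|_r\le CN^{1/r_-}LK^{-1/r_+}.$$
Together with (10), this yields a pair of vertices such that
$$\frac{\rho(u,v)}{D(f(u),f(v))}\ge cK^{1/r_+}N^{1-1/r_-}\ge\frac{cK^\beta}{(\log K)^{(1-1/r_-)/2}}.$$
Here we used $\beta=1/r_++(1-1/r_-)/2$.

For large $n$, take the largest power of two $K$ with $C_1K\log K\le\log n$. By (9), the graph has at most $n$ vertices. Moreover $K\ge c\log n/\log\log n$ and $\log K\le C\log\log n$. Since $\beta+(1-1/r_-)/2\le1$, the theorem follows. The finitely many remaining values of $n$ are covered by a single edge, after adjusting the constants. ∎

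### 5.4 Proof of Theorem 3.4: extension to nonnegative curvature

Section 5.3 used only three properties of the target: the triangle inequality, (2), and (4) on an $\mathbb F_2$-vector space with $T$ a power of two. We derive the last two from (LSS), with $r=2$ and $\gamma=7$.

**Inequality (4).** For $f:\mathcal Y\to M$, put $\varphi(g)=\mathbb E_yD(f(y),f(y+g))^2$. Let $g,g'$ be independent and identically distributed. Apply (LSS) with $o=f(y)$ and average over $y$. Since $g-g'=g+g'$, this gives $\mathbb E\varphi(g+g')\le2\,\mathbb E\varphi(g)$. Iteration proves (4) with constant $1$.

**Inequality (2).** Let $f:Q\to M$ be short, with all $L_i\ge K^7$. For $0\le k\le2\kappa-1$, let $B_k=Q_{2kK^2}$ and
$$\psi_k(v)=\frac1{|Q|}\sum_{x:\ x,\,x+v\in B_k}D(f(x),f(x+v))^2.$$
This function is even in $v$.

Let $u,v\in\mathbb Z^K$ have sup norm at most $K^2$. Apply (LSS) with centre $f(x)$ and the four points $f(x\pm u)$, $f(x\pm v)$, equally weighted. Sum over all $x$ within sup distance $K^2$ of $B_{k+1}$. All the points involved lie in $B_k$, and every pair in $B_{k+1}$ with one of the differences $2u$, $2v$, $u\pm v$ is counted. We obtain
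$$\psi_{k+1}(2u)+\psi_{k+1}(2v)+2\psi_{k+1}(u+v)+2\psi_{k+1}(u-v)\le8\psi_k(u)+8\psi_k(v).\tag{11}$$

For $0\le s\le\kappa$, let $U_s$ be the set of rows of $(2I_2)^{\otimes s}\otimes H_2^{\otimes(\kappa-s)}$. Then $U_0\subset W$ and $U_\kappa=\{Ke_i:i\in[K]\}$. As in the fast Hadamard transform, $U_s$ splits into pairs $(u,v)$ whose sums and differences form $U_{s+1}$. Define
$$A(s,t)=\frac1{2^s4^tK}\sum_{u\in U_s}\psi_{s+t}(2^tu).$$
Shortness gives $A(0,0)\le1$. Summing (11) over the pairs $(2^tu,2^tv)$ gives
$$A(s,t)\ge\tfrac12A(s+1,t)+\tfrac12A(s,t+1)\qquad(0\le s,t<\kappa).$$

Run a walk from $(0,0)$ that increases $s$ or $t$ by one with equal probabilities, and stop it when one coordinate reaches $\kappa$. The values of $A$ along this walk form a nonnegative supermartingale. By symmetry, the walk stops with $s=\kappa$ with probability $1/2$. Hence $A(\kappa,t)\le2$ for some $t<\kappa$. With $T=2^tK\le K^2$, this reads
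$$\frac1K\sum_i\psi_{\kappa+t}(Te_i)\le\frac{2T^2}K.$$
Take $R=4\kappa K^2$. If $x\in Q_R$, then both $x$ and $x+Te_i$ belong to $B_{\kappa+t}$. Also $2K^2R\le K^7$. Lemma 5.3, with constant $\sqrt2$ in its hypothesis, now proves (2).

**The FGW case.** Let $p=1$ and $q=2$, and suppose that $\Omega$ satisfies (LSS). We check that $H(\Omega)$ does too, by the usual gluing argument (compare [4]). Given objects $\mu_0,\dots,\mu_k$, glue optimal couplings between $\mu_0$ and each $\mu_l$ along $\mu_0$. Take two independent samples $(\xi_l,a_l)_l$ and $(\xi_l',a_l')_l$ from the resulting law.

For given weights on $\mu_1,\dots,\mu_k$, apply (LSS) to the points $a_l$ in $\Omega$ and to the numbers $d_{X_l}(\xi_l,\xi_l')$ in $\mathbb R$, centred at $l=0$. Multiply the two inequalities by $1-\alpha$ and $\alpha$, add them and integrate. The terms on the right equal $D(\mu_0,\mu_l)^2$, and those on the left are at least $D(\mu_l,\mu_{l'})^2$. ∎

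## 6 Conclusion

We have strengthened the triangle inequality in the metric theorem of Vayer et al. for large families of structured objects. The crossing inequality has the optimal order. For $1<pq<4$, it yields a gain that exceeds the Markov type bound by a power of $\log n$. The quadratic case extends to all nonnegatively curved spaces, and the Wasserstein case answers Question 14 of [1].

We have not determined the exact order of the gain. For the quadratic distance with Hilbert features, it lies between $(\log n)^{3/4}/\log\log n$ and $\log n$.
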